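# Exact Minimax Risk for Linear Functionals in Proportionally High-Dimensional Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a linear functional of a dense regression vector when $\gamma=p/n\in(1,\infty)$ and the design covariance is unknown, with spectrum in $[\ell,L]$. Lu (2026) proved that the minimax mean squared error lies between two constant multiples of $n^{-\alpha}$, where $\alpha<1$ depends on $\gamma$ and $\kappa=L/\ell$. Under the same assumptions, we prove that it equals $(1+o(1))\Psi(\log n)n^{-\alpha}$. The function $\Psi$ is continuous, positive and periodic, and is determined by a problem of analytic continuation in Gaussian noise. Gaussian models are least favorable, including the leading factor. When $\gamma$ is large or $\kappa$ is close to one, $\Psi$ is not constant, so the normalized minimax risk has no limit. We compute its upper and lower limits explicitly as $\gamma\to\infty$.

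## 1 Introduction

In a regression with many covariates, the quantity of interest is often one number, such as an adjusted effect or a fitted value. We consider the model $Y=X\beta+\varepsilon$ and the target $\beta_v=\langle v,\beta\rangle$ for a known unit vector $v$. There are proportionally more covariates than observations, the design covariance $\Sigma$ is unknown, and no sparsity is assumed. We ask for the smallest attainable worst-case mean squared error, up to a factor $1+o(1)$.

Several works show that functionals remain estimable in this setting although $\beta$ does not. Kong and Valiant (2018) estimate the residual variance through polynomial approximation of $\Sigma^{-1}$. Chen, Liu and Mukherjee (2024) obtain consistent coordinate estimates by higher-order $U$-statistics. Hong, Li and Pan (2026) estimate precision quadratic forms consistently by matching moments of a vector spectral measure. In the other direction, Verzelen and Gassiat (2018) and Yan, Li and Liu (2026) prove lower bounds showing that an unknown covariance makes quadratic functionals harder to estimate.

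The closest work is Lu (2026), who determined the order of the minimax risk $\mathfrak R$ of $\beta_v$:
$$\mathfrak R\asymp n^{-\alpha(\kappa,\gamma)}.\tag{1.1}$$
The exponent is a harmonic measure. The upper bound uses the Bocca estimator, a contour integral of ridge estimators that is linear in $Y$. The lower bound tests two mixtures against each other. The two bounds have different unspecified constants.

We sharpen (1.1), over the same model family, to
$$\mathfrak R=(1+o(1))\,\Psi(\log n)\,n^{-\alpha(\kappa,\gamma)},\tag{1.2}$$
where $\Psi$ is periodic with an explicit period. In contrast with Pinsker's (1980) theorem, the leading factor can oscillate forever. For fixed $\kappa$ and $\|\beta\|\le B_0$, we prove that
$$\max\Psi\to4B_0^2,\qquad \min\Psi\to4B_0^2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2\qquad\text{as }\gamma\to\infty .$$

The source of the oscillation is as follows. The target is a weighted sum of Fourier coefficients of a spectral measure, and the $k$th coefficient can be estimated with error about $e^{kh}/\sqrt n$ for some $h>0$. Only a bounded window of indices near $\log n/(2h)$ contributes to the risk. The position of the integers in this window is periodic in $\log n$. The coefficients in the window are constrained by positivity of the measure, and we find the Gaussian experiment that describes them.

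Expressing a minimax risk through a rescaled Gaussian problem follows Donoho and Low (1992), although our scaling is discrete. Power laws for deterministic continuation in an annulus were obtained by Grabovsky and Hovsepyan (2020). From Lu (2026) we borrow the conformal coordinate, the calibrated resolvent, the comparison with the Szegő kernel, and the form of the covariance prior. The limit experiment, the nonlinear estimator and the sharp bounds are the contributions of this paper. Our proofs do not use (1.1).

**Paper organization.** Section 2 gives the model. Section 3 defines $\Psi$ and states the main results. Section 4 constructs the estimator, and Section 5 gives the matching lower bound. Proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. A real or complex matrix is symmetric if $B^\top=B$. The diagonal $2\times2$ matrix units are $E_{11},E_{22}$. For a symmetric $2\times2$ matrix, set
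$$\mathcal D_zB=\begin{pmatrix}zB_{11}&B_{12}\\B_{12}&B_{22}/z\end{pmatrix}.$$
The symbols $\langle\cdot\rangle_\theta$ and $\langle\cdot\rangle_\Gamma$ denote uniform averages over $\theta\in[-\pi,\pi]$ and over a circle $\Gamma$. We write $a_n\sim b_n$ if $a_n/b_n\to1$.

## 2 Problem Setup

Fix $0<\ell<L$ and $B_0,\bar\sigma>0$. Let $\mathcal P$ be the family of laws of $(X,Y)\in\mathbb R^{n\times p}\times\mathbb R^n$ with
$$X=Z\Sigma^{1/2},\quad Y=X\beta+\varepsilon,\quad \ell I\preceq\Sigma\preceq LI,\quad\|\beta\|\le B_0,\quad0<\sigma\le\bar\sigma .$$
The entries of $Z$ are iid with mean zero and variance one. Those of $\varepsilon$ are iid with mean zero and variance $\sigma^2$, independently of $Z$. For each $r\ge3$, the $r$th absolute moments of both are bounded by a fixed constant. These constants are large enough that $\mathcal P$ contains the Gaussian family $\mathcal G$. These are the families of Lu (2026). Put
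$$\mathfrak R(\mathcal P)=\inf_{\tilde\beta_v}\sup_{P\in\mathcal P}\mathbb E_P(\tilde\beta_v-\beta_v)^2,$$
and define $\mathfrak R(\mathcal G)$ in the same way. Since the loss is convex, randomized estimators may be allowed.

Throughout, $n\to\infty$ while $\gamma=p/n$ stays in a compact subset of $(1,\infty)$. Dividing $X$ and $Y$ by $\sqrt L$, we assume $L=1$ and $\ell=1/\kappa$.

### 2.1 Conformal Notation

Let $\Gamma=\{z:|z-1|=\sqrt\gamma\}$. The disk bounded by $\Gamma$, slit along $[\ell,1]$, is the image of an annulus $1<|w|<e^h$ under a conformal map $\psi$. We normalize it so that the unit circle goes to the slit and $\psi(1)=\ell$. It commutes with conjugation. The variables $z$ and $w$ are always related by $z=\psi(w)$. Define $q\in(0,h)$ by $\psi(e^q)=0$. In terms of the elliptic integrals of the first kind (Lu, 2026, Lemma H.1),
$$h=\frac{\pi\mathbf K(k_1^2)}{\mathbf K(1-k_1^2)},\qquad \alpha=\frac qh=1-\frac{\mathbf F(\arcsin(k_0/k_1)\mid k_1^2)}{\mathbf K(k_1^2)},$$
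where $k_0=(\sqrt\gamma-1)/(\sqrt\gamma+1)$ and $k_1=(\sqrt\gamma-1+\ell)/(\sqrt\gamma+1-\ell)$. This is the exponent in (1.1). All these objects depend smoothly on $\gamma$.

By Schwarz reflection, $\psi$ is holomorphic on $e^{-2h}<|w|<e^{2h}$ and injective on $1<|w|<e^{2h}$. It satisfies $\psi(1/w)=\psi(w)$ and $\psi(e^{2h-q})=1-\gamma$. The even function $\lambda(\theta)=\psi(e^{i\theta})$ increases from $\ell$ to $1$ on $[0,\pi]$, with $\lambda(\theta)-\ell\asymp\theta^2$. The functions
$$T_k(z)=\tfrac12(w^k+w^{-k})$$
are holomorphic on $|z-1|<\gamma$, and $T_k(\lambda(\theta))=\cos k\theta$.

For $h'<2h$, uniformly on compact subsets of $1<|w|<e^{h'}$,
$$\Big\langle\frac{\cos k\theta}{\lambda(\theta)-z}\Big\rangle_\theta=\frac1{2\pi i}\oint_{|u|=1}\frac{u^{-k-1}du}{\psi(u)-z}=-\frac{w^{-k}}{w\psi'(w)}+O(e^{-kh'}).\tag{2.1}$$
To see this, move the contour to $|u|=e^{h'}$ across the simple pole at $u=w$.

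### 2.2 The Spectral Measure

Write $\Sigma=\sum_j\lambda_jo_jo_j^\top$ and define the $2\times2$ matrix measure
$$M=\sum_j\binom{o_j^\top v}{\lambda_jo_j^\top\beta}\binom{o_j^\top v}{\lambda_jo_j^\top\beta}^{\!\top}\delta_{\lambda_j}.$$
It belongs to the weakly compact set $\mathfrak M$ of real positive semidefinite matrix measures on $[\ell,1]$ with $\int dM_{11}=1$ and $\int\lambda^{-2}dM_{22}\le B_0^2$. Set
$$J(z)=\int\frac{dM}{\lambda-z},\qquad c_k=\int T_k\,dM .$$
Expanding $1/\lambda(\theta)=\sum_{k\ge0}b_k\cos k\theta$ and using (2.1) gives
$$\beta_v=J_{12}(0)=\sum_{k\ge0}b_k(c_k)_{12},\qquad b_k=-\frac{2e^{-kq}}{e^q\psi'(e^q)}+O(e^{-kh}).\tag{2.2}$$
We also need the field
$$H(z)=\int\frac{\mathcal D_\lambda\,dM}{\lambda-z}-\frac{\sigma^2}zE_{22}=E_{11}+\mathcal D_z\big(J(z)-(\sigma^2+J_{22}(0))E_{22}\big)\tag{2.3}$$
and the weight
$$A_M(z)=\int\frac{\mathcal D_\lambda\,dM}{|\lambda-z|^2}+\frac{\bar\sigma^2}{|z|^2}E_{22},\qquad z\in\Gamma .$$
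The trace of $A_M$ is bounded and its determinant is at least $(A_M)_{11}\bar\sigma^2/|z|^2$. Hence $cI\preceq A_M\preceq CI$ uniformly on $\mathfrak M$.

## 3 The Exact Minimax Risk

### 3.1 The Limit Experiment

An *envelope* is a cosine polynomial $m(\theta)$ with real positive definite $2\times2$ values such that
$$\langle m_{11}\rangle_\theta=1,\qquad\langle\lambda^{-2}m_{22}\rangle_\theta<B_0^2 .$$
We identify $m$ with the image of $m(\theta)d\theta/2\pi$ under $\lambda$, which lies in $\mathfrak M$.

Let $\mathcal L_N$ be the space of Laurent polynomials $F(w)=\sum_{|j|<N}F_jw^{-j}$ with real symmetric $2\times2$ coefficients. The parameter set is
$$\mathcal F_N(m)=\big\{F\in\mathcal L_N:\ \|m(\theta)^{-1/2}F(e^{i\theta})m(\theta)^{-1/2}\|<1\text{ for all }\theta\big\}.$$
For each $F$ put $f(z)=-2F(w)/(w\psi'(w))$, and define a target and a Hilbert norm by
$$\tau(F)=f_{12}(0),\qquad\|F\|_m^2=\frac12\Big\langle|z|^{-2}\big\|A_m^{-1/2}(\mathcal D_zf)A_m^{-1/2}\big\|_F^2\Big\rangle_\Gamma .$$
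Denote the inner product by $(\cdot,\cdot)_m$. With $\mathsf Z$ a standard Gaussian vector in $(\mathcal L_N,\|\cdot\|_m)$, set
$$\mathcal R_\gamma(t)=\sup_{m,N}\ \inf_d\ \sup_{F\in\mathcal F_N(m)}\mathbb E\big(d(F+t^{-1/2}\mathsf Z)-\tau(F)\big)^2,\qquad\Psi_\gamma(x)=e^{\alpha x}\mathcal R_\gamma(e^x).\tag{3.1}$$
In words, an analytic function is bounded on the inner circle of the annulus, observed in noise on the outer circle, and estimated at the interior point $e^q$. The envelope represents the slowly varying part of $M$, and $F_j$ represents $c_{K+j}$ for $K$ near $\log n/(2h)$. We drop the subscript $\gamma$ when it is clear.

We use the following form of the minimax theorem (Wald, 1950). For a linear functional of a bounded finite-dimensional Gaussian mean, the minimax squared error is the supremum of the Bayes risks of finitely supported priors. It is attained by the posterior mean under a least favorable prior on the closure of the parameter set. This rule is bounded and continuous.

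**Theorem 3.1.** *The function $\Psi_\gamma(x)$ is finite, positive, jointly continuous in $(\gamma,x)$, and $2h$-periodic in $x$. Uniformly for $\gamma=p/n$ in compact subsets of $(1,\infty)$ and for unit vectors $v$,*
$$\mathfrak R(\mathcal P)\sim\mathfrak R(\mathcal G)\sim\Psi_\gamma(\log n)\,n^{-\alpha(\kappa,\gamma)}.$$

The proof, in Appendix D.1, combines Theorems 4.2 and 5.1 below.

### 3.2 Oscillation of the Leading Factor

If $p=\lceil\gamma n\rceil$ for a fixed $\gamma$, Theorem 3.1 shows that the limit points of $n^\alpha\mathfrak R(\mathcal P)$ fill the interval $[\min\Psi,\max\Psi]$. The next theorem, proved in Appendix D.2, describes this interval.

**Theorem 3.2.** *We always have $\max\Psi/\min\Psi\le e^{2h\alpha(1-\alpha)}$. This bound is asymptotically attained in the following two cases.*

*(i) Fix $\kappa>1$, put $r=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and let $\gamma\to\infty$. Then*
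$$\Psi(2hx)\to4B_0^2r^{2-2x}\quad(0<x<1),\qquad\max\Psi\to4B_0^2,\qquad\min\Psi\to4B_0^2r^2 .$$

*(ii) Fix $\gamma>1$ and let $\kappa\downarrow1$. Then $\max\Psi/\min\Psi\to\gamma$.*

**Remark 3.3.** In both ranges, there is no constant $C$ with $\mathfrak R(\mathcal P)\sim Cn^{-\alpha}$. For general parameters, our description of $\Psi$ is the variational formula (3.1). We do not have a closed form, and we do not prove that $\Psi$ is nonconstant for every $(\kappa,\gamma)$.

## 4 The Estimator

Call a sequence of integer triples $(n,p,K)$ *aligned at* $(\gamma_*,t)$ if
$$n\to\infty,\qquad p/n\to\gamma_*\in(1,\infty),\qquad ne^{-2Kh}\to t\in(0,\infty).$$
The quantities $\psi,h,q,T_k,b_k$ are evaluated at the current ratio $p/n$, and the limit experiment at $\gamma_*$. Every sequence in our regime has an aligned subsequence, with $K=\lfloor\log n/(2h)\rfloor$.

### 4.1 Estimating the Spectral Coefficients

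First add independent $N(0,1/\log n)$ noise to the responses. In this section and in Appendices A and C, the symbols $Y,\varepsilon,\sigma$ refer to the modified data. Thus $1/\log n\le\sigma^2\le\bar\sigma^2+o(1)$.

Set $\delta=\log^{-2}n$ and $\nu=2\lceil\log^3n\rceil$, and define
$$\Gamma_n=\{|z-1|=\sqrt\gamma(1+\delta),\ |\operatorname{Im}z|\ge\log^{-4}n\},\qquad\Omega_n=\{|\omega|\le\log n,\ \operatorname{Im}\omega\ge\log^{-7}n\}.$$
Let $\mathcal N\subset\Gamma_n$ consist of the nodes $1+\sqrt\gamma(1+\delta)e^{i\pi(2k-1)/\nu}$, $1\le k\le\nu$.

Write $\widehat S=XX^\top/n$. For $z\in\Gamma_n$ in the upper half-plane, let $\hat\zeta(z)$ minimize $|n^{-1}\operatorname{tr}(\widehat S-\omega)^{-1}+1/z|$ over the grid $\Omega_n\cap n^{-1}(\mathbb Z+i\mathbb Z)$. Extend $\hat\zeta$ by conjugation, and put
$$\widehat H(z)=\frac1n(Xv,Y)^\top(\widehat S-\hat\zeta(z))^{-1}(Xv,Y),\qquad \hat c_k=-\frac1\nu\sum_{z\in\mathcal N}(z-1)T_k(z)\mathcal D_z^{-1}\big(\widehat H(z)-E_{11}\big).$$
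The matrices $\hat c_k$ are real. Up to the choice of calibration, $\widehat H_{12}$ is the field integrated by the Bocca estimator. We use all three entries.

For a symmetric matrix function $g(w)$, define
$$|g|_M^2=\frac\gamma2\Big\langle|z|^2\big\|A_M^{1/2}(\mathcal D_z^{-1}g)A_M^{1/2}\big\|_F^2\Big\rangle_\Gamma .$$

**Proposition 4.1.** *Along an aligned sequence, the following hold uniformly over $\mathcal P$.*

*(i) For every $\epsilon>0$ and $0\le k\le K$, we have $n\,\mathbb E\|\hat c_k-c_k\|^2\le Ce^{2kh}+C_\epsilon n^\epsilon$.*

*(ii) For fixed $N$, there are bounded covariance matrices $\mathsf C_n$, depending on the law, such that every joint moment of $(\hat c_{K+j}-c_{K+j})_{|j|<N}$ differs by $o(1)$ from that of $N(0,\mathsf C_n)$. There are statistics $\widehat{\mathsf C}_n$ with $\widehat{\mathsf C}_n-\mathsf C_n\to0$ in probability.*

*(iii) Let $g(w)=\sum_{|j|<N}g_jw^j$ have fixed real symmetric coefficients. If $(x_j)\sim N(0,\mathsf C_n)$, then $\operatorname{Var}\sum_j\operatorname{tr}(g_jx_j)\le|g|_M^2/t+o(1)$.*

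### 4.2 Nonlinear Estimation in the Critical Window

Fix $\eta\in(0,1)$ and a large $N$. Let $\phi_j=(1-|j|/N)_+$ be the Fejér weights and $m_0=\operatorname{diag}(1,\ell^2B_0^2/2)$. For $M\in\mathfrak M$, with coefficients computed at $\gamma_*$, put
$$\mathbf c(M)=(c_0,\dots,c_{N-1}),\qquad\bar m_M(\theta)=\sum_j\phi_jc_{|j|}\cos j\theta\succeq0 .$$
By Fejér's theorem, once $N$ is large, $(1-\eta)\bar m_M+\eta m_0$ is an envelope for every $M\in\mathfrak M$.

By compactness, we can choose finitely many such envelopes $m_a$, $a\ge1$, and continuous functions $\rho_a\ge0$ with the following properties. Their sum is at most one everywhere and equals one on $\mathbf c(\mathfrak M)$, and
$$\rho_a(\mathbf c(M))>0\quad\Longrightarrow\quad m_a\succeq(1-\eta)\bar m_M+\tfrac\eta2m_0.\tag{4.1}$$
Let $d_a$ be a bounded continuous minimax rule in (3.1) for $(m_a,N,t)$. Put
$$\hat{\mathbf c}=(\hat c_0,\dots,\hat c_{N-1}),\qquad\widehat F(w)=(1-\eta)\sum_{|j|<N}\phi_j\hat c_{K+j}w^{-j}.$$
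Take the covariance of $t^{-1/2}\mathsf Z$ for the envelope $m_a$, and subtract the covariance of $\widehat F$ estimated from $\widehat{\mathsf C}_n$. Given the data, draw a centered Gaussian $\mathsf W_a\in\mathcal L_N$ whose covariance is the positive part of this difference. Our estimator is
$$\hat\beta_v=\sum_{k=0}^K(1-\phi_{k-K})b_k(\hat c_k)_{12}+\frac{e^{-Kq}}{1-\eta}\sum_a\rho_a(\hat{\mathbf c})\,d_a(\widehat F+\mathsf W_a).$$
The first sum estimates the low frequencies linearly. The second applies the minimax rule of the limit experiment to the critical window.

**Theorem 4.2.** *Along a sequence aligned at $(\gamma_*,t)$, for each $\eta$ and all sufficiently large $N$,*
$$\limsup_n\ e^{2Kq}\sup_{P\in\mathcal P}\mathbb E_P(\hat\beta_v-\beta_v)^2\le\Big(\frac{\sqrt{\mathcal R_{\gamma_*}(t)}}{1-\eta}+\frac CN\Big)^2,$$
*where $C$ does not depend on $\eta$ or $N$.*

Proposition 4.1 and Theorem 4.2 are proved in Appendix A.

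## 5 Information-Theoretic Lower Bound

The following theorem, proved in Appendix B, matches Theorem 4.2.

**Theorem 5.1.** *Along a sequence aligned at $(\gamma_*,t)$,*
$$\liminf_n\ e^{2Kq}\,\mathfrak R(\mathcal G)\ge\mathcal R_{\gamma_*}(t).$$

**Remark 5.2.** The proof embeds every finite subexperiment of (3.1) in the Gaussian regression model. The constraint defining $\mathcal F_N(m)$ is what allows $F$ to be completed to a positive semidefinite spectral measure. By rotation invariance, we may draw the loading $v$ at random and reveal it. Under a suitable prior, $(v,Y)$ is then exactly Gaussian given $X$, and the likelihood ratios can be computed.

# Appendix

**Notation in Appendix.** We write $x\prec b$, or $x=O_\prec(b)$, if $\|x\|_{L^r}\le C_{r,\epsilon}n^\epsilon b$ for all $r\ge1$ and $\epsilon>0$, uniformly in the parameters involved. This relation absorbs powers of $\log n$. It is preserved by products, conditional expectations, and maxima over polynomially many variables.

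## A Proofs of Upper Bounds

### A.1 The Spectral Coefficients

Let $\Xi$ have rows $\xi_i^\top=(Z_i^\top,\varepsilon_i/\sigma)$. Their coordinates are independent, standardized and $\prec1$. Let $\chi_j=\mathbb E\xi_{ij}^4-3$, and put
$$S=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix},\qquad U=\begin{pmatrix}\Sigma^{1/2}v&\Sigma^{1/2}\beta\\0&\sigma\end{pmatrix}.$$
Then $\widehat S=\Xi S\Xi^\top/n$, $(Xv,Y)=\Xi U$ and $H(z)=U^\top(S-z)^{-1}U$. Define
$$\zeta(z)=z-\frac zn\operatorname{tr}S(S-z)^{-1},\qquad\mathcal Q(z,z')=\frac1n\operatorname{tr}S^2(S-z)^{-1}(S-z')^{-1},$$
so that
$$\zeta(z)-\zeta(z')=(z-z')(1-\mathcal Q(z,z')).\tag{A.1}$$
In the variable $x=\sqrt\gamma/(z-1)$,
$$\mathcal Q(z,\bar z')=x\bar x'\,\frac1p\sum_{j=1}^ps_j(x)\overline{s_j(x')},\qquad s_j(x)=\frac{\sqrt\gamma\lambda_j}{\sqrt\gamma+(1-\lambda_j)x}.\tag{A.2}$$
We have $|s_j|\le1$ on the unit disk, because $\sqrt\gamma-1+\lambda_j\ge\sqrt\gamma\lambda_j$. In particular, $|\mathcal Q|\le(1+\delta)^{-2}$ on $\Gamma_n\times\Gamma_n$.

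The next lemma is proved in Appendix C. For the entry $H_{12}$, its covariance kernel is that of Lu (2026, Section 4).

**Lemma A.1.** *On $\Gamma_n$ we have $\hat\zeta-\zeta\prec n^{-1}$ and $\|\widehat H-H\|\prec n^{-1/2}$. Take a fixed number of points $z_a\in\Gamma_n$ and complex symmetric matrices $B_a$ with $\|B_a\|\le1$. Put $C_a=z_a(S-z_a)^{-1}UB_aU^\top(S-z_a)^{-1}$. Then*
$$\mathbb E\prod_a\sqrt n\operatorname{tr}B_a(\widehat H-H)(z_a)=\sum_{\text{pairings}}\prod_{\{a,b\}}\mathcal K_{ab}+O_\prec(n^{-1/2}),$$
*where*
$$\mathcal K_{ab}=\frac{2\operatorname{tr}(C_aC_b)}{1-\mathcal Q(z_a,z_b)}+\sum_j\chi_j(C_a)_{jj}(C_b)_{jj}.\tag{A.3}$$

**Proof of Proposition 4.1.**

*Quadrature.* Suppose a function is holomorphic and $O(n^C)$ on a fixed annulus around $\Gamma$. Its Laurent expansion shows that its average over $\mathcal N$ differs from its circle mean by $O(n^Ce^{-c\nu})$, which is smaller than every power of $n$. We omit such errors below. By (2.3) and Cauchy's formula, for real symmetric $g$ and $k=O(\log n)$,
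$$\operatorname{tr}g(\hat c_k-c_k)=\frac1\nu\sum_{z\in\mathcal N}\operatorname{tr}B(z)(\widehat H-H)(z),\qquad B(z)=-(z-1)T_k(z)\mathcal D_z^{-1}g .$$
Since $k\delta\to0$, we have $\|B(z)\|\le Ce^{kh}\|g\|$. Let $C(z)$ be the matrix associated with $(z,B(z))$ in Lemma A.1. It satisfies $C(\bar z)=C(z)^*$. We use the same notation for linear combinations over several $k$.

*The fourth cumulants.* We have $C(z)=-(z-1)T_k(z)P(z)gP(z)^\top$, where $P(z)=(S-z)^{-1}U\operatorname{diag}(1,z)$. The last row of $P$ is constant, so $P$ is holomorphic off $[\ell,1]$. The circle mean of $C$ is therefore a contour integral that can be moved to $|w|=e^\epsilon$, where it is $O_\epsilon(e^{k\epsilon}\|g\|)$. Thus $\|\nu^{-1}\sum C(z)\|_F\prec\|g\|$. The second term of (A.3) contributes $O_\prec(\|g\|^2/n)$ to the variance.

*The main term.* The first term of (A.3) contributes
$$\frac2{n\nu^2}\sum_{z,z'\in\mathcal N}\frac{\operatorname{tr}C(z)C(z')^*}{1-\mathcal Q(z,\bar z')}.\tag{A.4}$$
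We compare with the Szegő kernel, as in Lu (2026, Appendix E). By (A.2) and the geometric series, $(1-\mathcal Q(z,\bar z'))^{-1}$ is a positive semidefinite kernel. Moreover,
$$\frac1{1-x\bar x'}-\frac1{1-\mathcal Q(z,\bar z')}=\frac{x\bar x'}{1-\mathcal Q(z,\bar z')}\cdot\frac1p\sum_j\frac{1-s_j(x)\overline{s_j(x')}}{1-x\bar x'} .$$
The right side is positive semidefinite by Pick's theorem and the Schur product theorem. On the nodes, the matrix $(1-x\bar x')^{-1}$ is circulant, with norm $\nu/(1-(1+\delta)^{-2\nu})\sim\nu$. Hence (A.4) is nonnegative and at most
$$\frac{2+o(1)}{n\nu}\sum_{z\in\mathcal N}\|C(z)\|_F^2=\frac{2+o(1)}{n\nu}\sum_{z\in\mathcal N}|z|^2\|A^{1/2}B(z)A^{1/2}\|_F^2,\tag{A.5}$$
where $A=U^\top(S-\bar z)^{-1}(S-z)^{-1}U$. This proves (i).

For indices $K+j$ with $|j|<N$, define $\mathsf C_n$ by the quadratic form (A.4). Here $\|B(z)\|=O(\sqrt n)$, so Lemma A.1 gives the moment assertion in (ii). On the nodes,
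$$\sum_jg_jT_{K+j}(z)=\tfrac12w^K(g(w)+o(1)),\qquad|w|^{2K}/n\to1/t .$$
Also $A\preceq A_M+o(1)I$, with $A_M$ evaluated at the nearest point of $\Gamma$. The norm $\|A^{1/2}BA^{1/2}\|_F$ is increasing in $A$. So (A.5) is a Riemann sum bounded by $|g|_M^2/t+o(1)$, proving (iii).

*Estimating the covariance.* A summand of (A.4) depends on the unknown law only through the divided differences of $H$ and $\zeta$ at $(z,\bar z')$. Rotate $\bar z'$ about $1$ by the angle $n^{-1/4}$, and substitute $\widehat H$ and $\hat\zeta$. By Lemma A.1, these divided differences change by $O_\prec(n^{-1/4})$. The true denominators have modulus at least $\delta$. The real symmetrization of the resulting form is thus a consistent $\widehat{\mathsf C}_n$. ∎

### A.2 The Risk of the Estimator

**Proof of Theorem 4.2.** Take any sequence of laws in $\mathcal P$. Passing to a subsequence, assume that the spectral measures converge weakly to some $M\in\mathfrak M$, and that $\mathsf C_n$ and $c_{K+j}$, $|j|<N$, converge. Let
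$$F(w)=\lim_n\,(1-\eta)\sum_{|j|<N}\phi_jc_{K+j}w^{-j}.$$
By Proposition 4.1, $\hat{\mathbf c}\to\mathbf c(M)$ in probability, and $\widehat F$ converges in law to a Gaussian vector with mean $F$. Fix $a$ with $\rho_a(\mathbf c(M))>0$.

*The constraint.* Lift the $n$th spectral measure to an even measure $\widetilde M$ in the angle $\theta$, so that $c_k=\int e^{ik\theta}d\widetilde M$. With the Fejér kernel $\Phi(\theta)=\sum_j\phi_je^{ij\theta}\ge0$,
$$\sum_j\phi_jc_{K+j}e^{-ij\theta}=\int\Phi(\theta'-\theta)e^{iK\theta'}d\widetilde M(\theta').$$
Without the factor $e^{iK\theta'}$, the integral converges to $\bar m_M(\theta)$. The Cauchy–Schwarz inequality gives
$$|x^*F(e^{i\theta})y|^2\le(1-\eta)^2(x^*\bar m_Mx)(y^*\bar m_My),\qquad x,y\in\mathbb C^2 .$$
By (4.1), $F\in\mathcal F_N(m_a)$.

*The noise.* Let $\mathcal H$ be the real space of square integrable symmetric matrix functions on $|w|=e^h$ that commute with conjugation. For $g=\sum g_jw^j$ and $F'=\sum F'_jw^{-j}$ in $\mathcal H$, with $f'$ associated to $F'$ as in Section 3.1, put
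$$[g,F']=\sum_j\operatorname{tr}(g_jF'_j)=\frac1{2\pi i}\oint\operatorname{tr}(gF')\frac{dw}w=-\frac12\Big\langle(z-1)\operatorname{tr}\big(\mathcal D_z^{-1}g\;\mathcal D_zf'\big)\Big\rangle_\Gamma .$$
The Cauchy–Schwarz inequality and its equality case show that $|\cdot|_{m_a}$ is the dual norm of $\|\cdot\|_{m_a}$. Every linear functional on $\mathcal L_N$ therefore has the form $[g,\cdot]$, where $g\in\mathcal H$ and $|g|_{m_a}$ equals the norm of the functional. Its variance under $t^{-1/2}\mathsf Z$ is $|g|_{m_a}^2/t$. By Proposition 4.1(iii), its variance under the limit law of $\widehat F$ is at most $(1-\eta)^2|\Phi*g|_M^2/t$, where $\Phi*g=\sum\phi_jg_jw^j$.

The weight defining $|\cdot|_M$ is positive definite and Lipschitz in $\arg w$, uniformly over $\mathfrak M$. Rotation by an angle $s$ thus has operator norm at most $1+C|s|$. By Minkowski's inequality, $|\Phi*g|_M\le(1+o(1))|g|_M$ as $N\to\infty$, uniformly in $g$ and $M$.

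Fejér's theorem also gives $A_{\bar m_M}\to A_M$ uniformly as $N\to\infty$. For large $N$, (4.1) then yields
$$A_{m_a}\succeq(1-\eta)A_{\bar m_M}+\tfrac\eta2A_{m_0}\succeq(1-\eta)(1+c\eta)A_M .$$
The norm $|g|_M$ is increasing and homogeneous of degree one in $A_M$. Hence $(1-\eta)|\Phi*g|_M\le|g|_{m_a}$ for all $N\ge N(\eta)$. So the limit covariance of $\widehat F$ is dominated by that of $t^{-1/2}\mathsf Z$, and $\widehat F+\mathsf W_a$ converges in law to $F+t^{-1/2}\mathsf Z$.

*The risk.* The rules $d_a$ are bounded and continuous. The two preceding steps and convexity give
$$\limsup_n\mathbb E\Big(\sum_a\rho_a(\hat{\mathbf c})d_a(\widehat F+\mathsf W_a)-\tau(F)\Big)^2\le\mathcal R(t).$$
By (2.2), $\sum_j\phi_jb_{K+j}(c_{K+j})_{12}=e^{-Kq}(\tau(F)+o(1))/(1-\eta)$. The remaining part of $\hat\beta_v-\beta_v$ is
$$\sum_{k\le K}(1-\phi_{k-K})b_k(\hat c_k-c_k)_{12}-\sum_{k>K}(1-\phi_{k-K})b_k(c_k)_{12}.$$
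Use $1-\phi_j\le|j|/N$, the bound $\|c_k\|\le C$, and Proposition 4.1(i). The $L^2$ norm of this remainder is at most
$$\frac CNe^{-Kq}\sum_{j\ge1}j\big(e^{-j(h-q)}+e^{-jq}\big)+O_\prec(n^{-1/2}).$$
Since $0<q<h$, the series converges and the last term is $o(e^{-Kq})$. Minkowski's inequality completes the proof. ∎

## B Proofs of Lower Bounds

Fix an envelope $m$, elements $F_1,\dots,F_r\in\mathcal F_N(m)$, and prior weights $\pi_1,\dots,\pi_r$. Put $F_0=0$. It suffices to bound $\liminf e^{2Kq}\mathfrak R(\mathcal G)$ below by the Bayes risk of this prior in (3.1).

### B.1 Construction of the Priors

*Spectral measures.* The matrix $C=e^{-i\varphi}m(\theta)^{-1/2}F_a(e^{i\theta})m(\theta)^{-1/2}$ is symmetric and has norm less than one. Hence
$$I+\sum_{k\ge1}(C^k+\bar C^k)=(I-C)^{-1}(I-CC^*)(I-C^*)^{-1}\succ0 .$$
Multiply on both sides by $m^{1/2}$. The result is real, symmetric, continuous, and invariant under $(\theta,\varphi)\mapsto(-\theta,-\varphi)$. Replace the sum of its terms with $k\ge2$ by a Fejér mean in $(\theta,\varphi)$ of sufficiently high order. This gives a positive definite trigonometric polynomial $P_a(\theta,\varphi)$, independent of $n$, with $P_0=m$ and
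$$P_a(\theta,K\theta)=m(\theta)+2\sum_jF_{a,j}\cos((K+j)\theta)+r_a(\theta).$$
Here $r_a$ is a sum of boundedly many cosines, with bounded coefficients and frequencies between $2K-O(1)$ and $O(K)$.

Let $s=\lceil\log^2n\rceil$ and $\theta_k=(k-\frac12)\pi/s$, and set
$$M_a=\frac1s\sum_{k=1}^sP_a(\theta_k,K\theta_k)\,\delta_{\lambda(\theta_k)}.$$
This quadrature is exact for cosine polynomials of degree less than $2s$. For even periodic functions that are holomorphic and $O(e^{CK})$ in a fixed strip, its error is $O(e^{CK-cs})$. Thus $\int d(M_a)_{11}=1$ for large $n$, and $\int\lambda^{-2}d(M_a)_{22}$ has a limit less than $B_0^2$. Fix $h'\in(2h-q,2h)$. By (2.1), the transforms of the $M_a$ satisfy
$$J_a(z)-J_0(z)=w^{-K}f_a(z)+O(|w|^{-2K}+e^{-Kh'}),\tag{B.1}$$
uniformly on compact subsets of $1<|w|<e^{h'}$.

Put $\sigma_a^2=\bar\sigma^2-1/\log n-(J_a-J_0)_{22}(0)$. By (B.1), this lies in $(0,\bar\sigma^2)$ for large $n$. By (2.3), the corresponding fields satisfy
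$$H_a-H_0=\mathcal D_z(J_a-J_0).\tag{B.2}$$

*The regression experiments.* List each atom twice and factor the weights, so that
$$M_a=\sum_{k=1}^{2s}\binom{x_{ak}}{\lambda_ky_{ak}}\binom{x_{ak}}{\lambda_ky_{ak}}^{\!\top}\delta_{\lambda_k}.$$
Then $\|x_a\|=1$, $\limsup\|y_a\|<B_0$, and $x_a^\top y_a=(J_a)_{12}(0)$. Let $\Lambda=\operatorname{diag}(\lambda_k)$ and $D=\Lambda^{-1}-I$. Draw $V\in\mathbb R^{p\times2s}$, with columns $V_k$, from the density proportional to
$$\det(I+VDV^\top)^{-n/2}\exp\Big(-\frac12\sum_k(p-n+n\lambda_k)\|V_k\|^2\Big).$$
This determinant tilt was used by Verzelen and Gassiat (2018), Kong and Valiant (2018), and Lu (2026). Under hypothesis $a$, generate Gaussian data with
$$\Sigma=(I+VDV^\top)^{-1},\qquad\beta=Vy_a,\qquad\sigma=\sigma_a .$$
The statistician observes $(X,Y)$ together with the random loading $\mathsf v=Vx_a$.

*Concentration.* Write $W=V^\top V$ and $\mathsf d(E)=\operatorname{tr}E-\log\det(I+E)\ge0$. Relative to iid $N(0,1/p)$ entries, the density of $V$ is proportional to
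$$\exp\Big(\frac n2\,\mathsf d\big((I-\Lambda)^{1/2}(W-I)(I-\Lambda)^{1/2}\big)\Big).$$
Its normalizer is at least one. By the min–max principle, congruence by a contraction moves each ordered eigenvalue toward zero. The exponent is therefore at most $\frac n2\mathsf d(W-I)$. The Wishart density now gives
$$\mathbb E\,e^{(p-n)\mathsf d(W-I)/4}\le\frac{\mathcal I((p-n)/4)}{\mathcal I(p/2)},$$
where the multivariate gamma integral gives
$$\mathcal I(b)=\int_{W\succ0}\frac{e^{-b\,\mathsf d(W-I)}}{(\det W)^{s+1/2}}\,dW=(e/b)^{2sb}\,\Gamma_{2s}(b).$$
By Stirling's formula, $\log\mathcal I(b)=O(s^2\log n)$ for $b\asymp n$. Jensen's inequality gives $\mathbb E\,\mathsf d(W-I)=O(s^2\log n/n)$. Since $\mathsf d(E)\ge c\min(\|E\|^2,1)$, the event
$$\mathcal E=\{\|W-I\|\le n^{-1/2}\log^3n\}$$
has probability tending to one.

Recall that $\min\lambda_k-\ell\gtrsim s^{-2}$. On $\mathcal E$, for large $n$, we thus have $\ell I\preceq\Sigma\preceq I$, $\|\beta\|\le B_0$ and $\|\mathsf v\|=1+o(1)$. By (B.1) and $q<h$, we also have
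$$e^{Kq}\big(\mathsf v^\top\beta-(J_0)_{12}(0)\big)=\tau(F_a)+o(1).\tag{B.3}$$

### B.2 Convergence of the Likelihood Ratios

**Lemma B.1.** *Let $\mathsf L_a$ be the likelihood ratio of $(X,Y,\mathsf v)$ under hypothesis $a$ against hypothesis $0$. Under hypothesis $0$, the vector $(\log\mathsf L_a)_a$ converges in law to a Gaussian vector with means $-\frac t2\|F_a\|_m^2$ and covariances $t(F_a,F_b)_m$.*

**Proof.**

*The conditional law.* The law of $X$ does not depend on $a$. In Bayes' formula the determinants cancel. Given $X$, the columns $V_k$ are therefore independent centered Gaussians with precision matrices $(p-n+n\lambda_k)I+D_{kk}X^\top X$.

Let $(u_i,\mathsf e_i)$ be orthonormal eigenpairs of $XX^\top/n$. Given $X$, the pairs $(\mathsf e_i^\top X\mathsf v,\mathsf e_i^\top Y)$ are independent centered Gaussians with covariance $u_i\mathsf A_a(u_i)$, where
$$\mathsf A_a(u)=\int\frac{\mathcal D_\lambda\,dM_a}{\lambda^2+(\gamma-1-u)\lambda+u}+\frac{\sigma_a^2}uE_{22}=\frac{H_a(z_+)-H_a(z_-)}{z_+-z_-}.$$
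Here $z_\pm$ are the roots of $z^2+(\gamma-1-u)z+u$.

The only other observation is the projection of $\mathsf v$ on $\ker X$. It is conditionally independent of these pairs, and its coordinates are iid $N(0,(J_a)_{11}(1-\gamma)/n)$. By (B.1) at $w=e^{2h-q}$, this variance changes between hypotheses by a factor $1+o(n^{-1/2})$. Its contribution to $\log\mathsf L_a$ is $o_P(1)$.

*The sample spectrum.* The matrix $\Sigma$ lies between $I$ and a projection of rank $p-2s$, and differs from $I$ in rank at most $2s$. We use two facts about an $n\times p'$ standard Gaussian matrix with $p'/n$ in a compact subset of $(1,\infty)$.

- Its singular values lie within $x$ of $[\sqrt{p'}-\sqrt n,\sqrt{p'}+\sqrt n]$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).
- The spectral distribution of its normalized Gram matrix is within Kolmogorov distance $O_P(n^{-1/2})$ of the Marchenko–Pastur law (Götze and Tikhomirov, 2004).

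By interlacing, all $u_i$ lie within $O_P(n^{-1/2})$ of $\mathcal S=[(\sqrt\gamma-1)^2,(\sqrt\gamma+1)^2]$, and their empirical law is within $O_P(n^{-1/2})$ of the Marchenko–Pastur law. For $u\in\mathcal S$, the roots are $z$ and $\bar z$, with $z=1+\sqrt\gamma e^{i\vartheta}$ and $u=|z|^2$. In this variable the Marchenko–Pastur law is
$$\frac{2(\operatorname{Im}z)^2}{|z|^2}\,\frac{d\vartheta}\pi,\qquad0\le\vartheta\le\pi.\tag{B.4}$$

*The information.* If a complex $u$ is within $K^{-2}$ of $\mathcal S$, then $z_\pm$ are within $C/K$ of $\Gamma$. On any such neighborhood of $\Gamma$, (B.1) and (B.2) give $H_a-H_0=O(n^{-1/2})$. It follows that
$$\mathsf A_a(u)-\mathsf A_0(u)=O(Kn^{-1/2}).$$
This is immediate when $|z_+-z_-|\ge1/K$, and follows from Cauchy's estimate otherwise. The inverse $\mathsf A_0^{-1}$ is bounded there.

For real $u$, let $\Delta_a=\mathsf A_0^{-1/2}(\mathsf A_a-\mathsf A_0)\mathsf A_0^{-1/2}$. The function $n\operatorname{tr}(\Delta_a\Delta_b)$ is rational in $u$ and is $O(K^2)$ on the complex neighborhood. Its derivative is thus $O(K^4)$ within distance $K^{-2}/2$ of $\mathcal S$. We may therefore replace the empirical law by (B.4), with error $o_P(1)$.

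On $\mathcal S$, we have $\mathsf A_a-\mathsf A_0=\operatorname{Im}(H_a-H_0)/\operatorname{Im}z$ and $\mathsf A_0=A_m+o(1)$. With $\tilde f_a=A_m^{-1/2}(\mathcal D_zf_a)A_m^{-1/2}$, we obtain
$$\frac12\sum_i\operatorname{tr}(\Delta_a\Delta_b)(u_i)=n\Big\langle|z|^{-2}\operatorname{tr}\big(\operatorname{Im}(w^{-K}\tilde f_a)\operatorname{Im}(w^{-K}\tilde f_b)\big)\Big\rangle_\Gamma+o_P(1).$$
Now use $2\operatorname{Im}x\operatorname{Im}y=\operatorname{Re}(x\bar y)-\operatorname{Re}(xy)$ and $n|w|^{-2K}\to t$. The term containing $w^{-2K}$ vanishes by the Riemann–Lebesgue lemma. The limit is $t(F_a,F_b)_m$.

*The expansion.* Let $g_i\sim N(0,I_2)$ be the pairs standardized under hypothesis $0$. Since $\max_i\|\Delta_a(u_i)\|=O_P(Kn^{-1/2})$, Taylor expansion of the Gaussian density gives
$$\log\mathsf L_a=\frac12\sum_i\big(g_i^\top\Delta_a(u_i)g_i-\operatorname{tr}\Delta_a(u_i)\big)-\frac14\sum_i\operatorname{tr}\Delta_a(u_i)^2+o_P(1).$$
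Lyapunov's central limit theorem, applied conditionally on $X$, finishes the proof. ∎

### B.3 The Minimax Lower Bound

**Proof of Theorem 5.1.** The Bayes risk for estimating $\tau(F_a)$ from $(X,Y,\mathsf v)$ is
$$\mathbb E_0\min_x\sum_{a=1}^r\pi_a\mathsf L_a(x-\tau(F_a))^2 .$$
The integrand is a nonnegative continuous function of the likelihood ratios. Their limit law in Lemma B.1 is that of the Gaussian experiment (3.1). By the portmanteau theorem, the lower limit of these Bayes risks is at least the Gaussian Bayes risk.

Let $\tilde\beta_v$ have maximal risk $R$ over $\mathcal G$. Choose, measurably in $\mathsf v$, an orthogonal $O$ with $Ov=\mathsf v/\|\mathsf v\|$. Given any $V$ in $\mathcal E$, the statistic $\|\mathsf v\|\tilde\beta_v(XO,Y)$ estimates $\mathsf v^\top\beta$ with risk at most $\|\mathsf v\|^2R$. Center and scale it as in (B.3), and truncate it to a fixed interval containing all $\tau(F_a)$.

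The complement of $\mathcal E$ then contributes $o(1)$ to the risk. The resulting root mean squared error for $\tau(F_a)$ is at most $(1+o(1))e^{Kq}\sqrt R+o(1)$. Thus $\liminf e^{2Kq}\mathfrak R(\mathcal G)$ is at least the Gaussian Bayes risk. Take the supremum over $m$, $N$ and the finite prior. ∎

## C Moments of the Calibrated Field

**Proof of Lemma A.1.** Let $\mathbb E_i$ integrate over $\xi_i$ only. We use three standard inequalities.

- If $B$ is independent of $\xi_i$, then conditionally on $B$, $\xi_i^\top B\xi_i-\operatorname{tr}B\prec\|B\|_F$ (Bai and Silverstein, 2010, Lemma B.26).
- The matrix Rosenthal inequality bounds each $L^r$ norm of $\|\sum_i\xi_i\xi_i^\top\|$ by $C_r(n+\log n\,\|\max_i\|\xi_i\|^2\|_{L^r})$ (Chen, Gittens and Tropp, 2012, Theorem A.1). Hence $\|\Xi\|^2\prec n$.
- By Burkholder's inequality, if $(1-\mathbb E_i)T\prec b$ for all $i$, then $T-\mathbb ET\prec\sqrt n\,b$.

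We also use the identity
$$\mathbb E\big[(\xi^\top B\xi-\operatorname{tr}B)\,\xi^\top B'\xi\big]=\operatorname{tr}BB'+\operatorname{tr}B^\top B'+\sum_j\chi_jB_{jj}B'_{jj}.\tag{C.1}$$
Below, $a,b,a',b'$ denote deterministic vectors of bounded norm.

*Leaving out one row.* For $\omega\in\Omega_n$, put
$$Q=(\widehat S-\omega)^{-1},\qquad G=\Xi^\top Q\Xi/n,\qquad R=I-SG .$$
Their norms are $\prec1$, since $\|Q\|\le\log^7n$. Let $G_i,R_i$ be formed without row $i$, keeping the divisor $n$. Block inversion gives $Q_{ii}^{-1}=-\omega+\xi_i^\top R_iS\xi_i/n$ and
$$G-G_i=\frac{Q_{ii}}nR_i^\top\xi_i\xi_i^\top R_i,\qquad e_i^\top Q\Xi=Q_{ii}\xi_i^\top R_i .\tag{C.2}$$
Set
$$\mathsf z_i=\omega-\frac1n\operatorname{tr}R_iS,\qquad z_*=\omega-\frac1n\mathbb E\operatorname{tr}RS .$$
Both have imaginary part at least $\operatorname{Im}\omega$, because $\operatorname{Im}G$ and $\operatorname{Im}G_i$ are positive semidefinite. With $\epsilon_i=(\xi_i^\top R_iS\xi_i-\operatorname{tr}R_iS)/n\prec n^{-1/2}$, we have
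$$Q_{ii}=-\mathsf z_i^{-1}-\epsilon_i\mathsf z_i^{-2}+O_\prec(n^{-1}).\tag{C.3}$$

*Concentration.* For deterministic $B$, (C.2) and (C.3) give
$$\operatorname{tr}B(G-G_i)=-\frac{\operatorname{tr}R_iBR_i^\top}{n\mathsf z_i}+O_\prec(\|B\|_F/n).$$
The first term on the right does not involve $\xi_i$. By Burkholder's inequality,
$$\operatorname{tr}B(G-\mathbb EG)\prec\|B\|_F/\sqrt n.\tag{C.4}$$
Taking $B=S^2$ shows that $\mathsf z_i-z_*\prec n^{-1}$. Taking $B=S$, and using $\operatorname{tr}SG=n+\omega\operatorname{tr}Q$ and (C.3), gives
$$n^{-1}\operatorname{tr}Q=-1/z_*+O_\prec(n^{-1}).\tag{C.5}$$

*Linearization.* By (C.2), $G=n^{-1}\sum_iQ_{ii}\xi_i\xi_i^\top R_i$. Identity (C.1), with $B'$ of rank one, gives $\mathbb E_i[\epsilon_i\,a^\top\xi_i\xi_i^\top R_ib]\prec n^{-1}$. Also $a^\top(R-R_i)b\prec n^{-1}$. Therefore (C.3) implies
$$\mathbb E_i[Q_{ii}a^\top\xi_i\xi_i^\top R_ib]=-a^\top Rb/z_*+O_\prec(n^{-1}).$$
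Put $R_*=-z_*(S-z_*)^{-1}$, and note that $R_*(G+R/z_*)=G-(S-z_*)^{-1}$. Replacing $a$ by $R_*a$ yields
$$a^\top\big(G-(S-z_*)^{-1}\big)b=\frac1n\sum_i\mathsf Y_i+O_\prec(n^{-1}),\qquad\mathsf Y_i=(1-\mathbb E_i)\big[Q_{ii}a^\top R_*\xi_i\xi_i^\top R_ib\big].\tag{C.6}$$
Taking expectations gives $\|\mathbb EG-(S-z_*)^{-1}\|\prec n^{-1}$. Substituting this in the definition of $z_*$ gives
$$\omega=\zeta(z_*)+O_\prec(n^{-1}).\tag{C.7}$$

*Calibration.* Let $z\in\Gamma_n$ lie in the upper half-plane, and take $\omega=\zeta(z)$. By (A.1), $\operatorname{Im}\omega\ge\log^{-6}n$, so $\omega\in\Omega_n$. By (C.7), $\operatorname{Im}\zeta(z_*)>0$, which means $\mathcal Q(z_*,\bar z_*)<1$. The Cauchy–Schwarz inequality gives $|\mathcal Q(z,z_*)|\le(1+\delta)^{-1}$. Thus (A.1) and (C.7) imply $z_*-z\prec n^{-1}$.

By (C.5), the criterion defining $\hat\zeta(z)$ is $\prec n^{-1}$ at the grid point nearest to $\zeta(z)$. It is therefore $\prec n^{-1}$ at $\hat\zeta(z)$ as well. Since (C.5) and (C.7) hold uniformly over the grid, we obtain first $z_*(\hat\zeta(z))-z\prec n^{-1}$ and then $\hat\zeta(z)-\zeta(z)\prec n^{-1}$. Consequently,
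$$\widehat H(z)=U^\top G(\zeta(z))U+O_\prec(n^{-1}).$$
From now on we take $\omega=\zeta(z)$ and replace $z_*$ by $z$. The lower half-plane is covered by conjugation. Equations (C.4) and (C.6) give $\|\widehat H-H\|\prec n^{-1/2}$ and
$$a^\top(R_i-R_*)b\prec n^{-1/2}.\tag{C.8}$$

*Two resolvents.* Let primes on matrices refer to a second point $z'\in\Gamma_n$. We claim that
$$b^\top R_i^\top R_i'b'=\frac{b^\top R_*R_*'b'}{1-\mathcal Q(z,z')}+O_\prec(n^{-1/2}).\tag{C.9}$$
By (C.2), deleting a row changes $b^\top R^\top R'b'$ by $O_\prec(n^{-1})$. So this quantity lies within $O_\prec(n^{-1/2})$ of its mean. The resolvent identity and (C.2) give
$$\frac{G-G'}{\zeta(z)-\zeta(z')}=\frac1n\sum_iQ_{ii}Q'_{ii}R_i^\top\xi_i\xi_i^\top R_i' .$$
Test this against $b,b'$ and take expectations. The right side becomes $(zz')^{-1}\mathbb E\,b^\top R_1^\top R_1'b'+O_\prec(n^{-1/2})$. By (A.1), the left side becomes
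$$\frac{b^\top R_*R_*'b'}{zz'(1-\mathcal Q(z,z'))}+O_\prec\Big(\frac1{n|z-z'|}\Big).$$
This proves (C.9) when $|z-z'|\ge n^{-1/2}$. Otherwise move $z'$ by $O(n^{-1/2})$ along $\Gamma_n$, which changes both sides of (C.9) by $O_\prec(n^{-1/2})$.

*Moment recursion.* For $1\le l\le k$, let $\mathsf X_l=\sqrt n\,a_l^\top(G(\zeta(z_l))-(S-z_l)^{-1})b_l$, and let $\mathsf X_l^{(i)}$ be its version without row $i$. Both are $\prec1$, and their difference is $\prec n^{-1/2}$. Apply (C.6) to $\mathsf X_1$. Since $\mathbb E_i\mathsf Y_i=0$,
$$\begin{aligned}\mathbb E\prod_l\mathsf X_l&=\frac1{\sqrt n}\sum_i\mathbb E\,\mathsf Y_i\Big(\prod_{l\ge2}\mathsf X_l-\prod_{l\ge2}\mathsf X_l^{(i)}\Big)+O_\prec(n^{-1/2})\\&=\sum_{l\ge2}\mathbb E\Big[\mathbb E_1\big[\mathsf Y_1\sqrt n(\mathsf X_l-\mathsf X_l^{(1)})\big]\prod_{l'\ne1,l}\mathsf X_{l'}^{(1)}\Big]+O_\prec(n^{-1/2}).\end{aligned}$$
Write $(z,a,b)$ for the parameters with index $1$, and $(z',a',b')$ for those with index $l$. By (C.1)–(C.3), the inner expectation equals, up to $O_\prec(n^{-1/2})$,
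$$\frac1{zz'}\Big[(a^\top R_*R_1'a')(b^\top R_1^\top R_1'b')+(a^\top R_*R_1'b')(b^\top R_1^\top R_1'a')+\sum_j\chi_j(R_*a)_j(R_1b)_j(R_1'a')_j(R_1'b')_j\Big].$$
Use (C.8) and (C.9) in the first two terms. In the last term, replace the three random vectors one at a time. For this, use (C.8) coordinatewise, together with $\sum_j|x_jy_ju_jr_j|\le\|x\|\|y\|\|u\|\max_j|r_j|$.

The inner expectation is thus deterministic up to $O_\prec(n^{-1/2})$. Its value is (A.3), with $C$ equal to the symmetric part of $z(S-z)^{-1}ab^\top(S-z)^{-1}$, and likewise for the primed parameters. Induction on $k$ gives the sum over pairings. Taking the vectors among the columns of $U$ and using linearity completes the proof. ∎

## D Results on the Periodic Factor

### D.1 Periodicity and the Exact Risk

**Proof of Theorem 3.1.**

*Finiteness and positivity.* The residue theorem gives
$$\tau(F)=\frac1{2\pi i}\Big(\oint_{|w|=e^h}-\oint_{|w|=1}\Big)\frac{-2e^{-q}F_{12}(w)}{\psi(w)}\,dw .$$
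For $F\in\mathcal F_N(m)$, the inner term has modulus at most $2e^{-q}\langle\sqrt{m_{11}m_{22}}/\lambda\rangle_\theta\le2B_0e^{-q}$. The outer term equals $\langle(z-1)z^{-1}we^{-q}f_{12}\rangle_\Gamma$. By the Cauchy–Schwarz inequality, this linear functional has squared dual norm at most
$$\gamma e^{2(h-q)}\big\langle(A_m)_{11}(A_m)_{22}+(A_m)_{12}^2\big\rangle_\Gamma .$$
Apply it to the observation, and use $|\lambda-z|\ge\sqrt\gamma-1$ and $|z|\ge\sqrt\gamma-1$. We get
$$\mathcal R(t)\le4B_0^2e^{-2q}+\frac{2\gamma(B_0^2+\bar\sigma^2)e^{2(h-q)}}{(\sqrt\gamma-1)^4\,t}.\tag{D.1}$$
A two-point prior with distinct targets shows that $\mathcal R(t)>0$.

*Periodicity.* The map $F\mapsto F/w$ is a bijection of $\bigcup_N\mathcal F_N(m)$. It multiplies norms by $e^{-h}$ and targets by $e^{-q}$. Applying it to finitely supported priors gives
$$\mathcal R(e^{2h}t)=e^{-2q}\mathcal R(t).\tag{D.2}$$
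Since $\alpha=q/h$, the function $\Psi$ has period $2h$.

*Continuity.* Let $N\to\infty$ and then $\eta\to0$ in Theorem 4.2. Together with Theorem 5.1 and $\mathcal G\subseteq\mathcal P$, this gives
$$e^{2Kq}\mathfrak R(\mathcal G)\to\mathcal R_{\gamma_*}(t),\qquad e^{2Kq}\mathfrak R(\mathcal P)\to\mathcal R_{\gamma_*}(t)\tag{D.3}$$
along every sequence aligned at $(\gamma_*,t)$. Such a sequence exists for every pair: take $n=\lceil te^{2Kh(\gamma_*)}\rceil$ and $p=\lceil\gamma_*n\rceil$.

Suppose $(\gamma_j,t_j)\to(\gamma_*,t)$. For each $j$, choose a triple with $n\ge j$ for which $p/n$, $ne^{-2Kh}$ and $e^{2Kq}\mathfrak R(\mathcal G)$ are within $1/j$ of $\gamma_j$, $t_j$ and $\mathcal R_{\gamma_j}(t_j)$, respectively. These triples are aligned at $(\gamma_*,t)$. So (D.3) implies $\mathcal R_{\gamma_j}(t_j)\to\mathcal R_{\gamma_*}(t)$.

*Conclusion.* By (D.2) and continuity, $e^{2Kq}\mathcal R_\gamma(n)=\mathcal R_\gamma(ne^{-2Kh})$ has the same positive limit as in (D.3). Every sequence in our regime has an aligned subsequence. Hence both minimax risks are asymptotic to $\mathcal R_\gamma(n)=\Psi_\gamma(\log n)n^{-\alpha}$. ∎

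### D.2 The Size of the Oscillation

**Proof of Theorem 3.2.**

*The general bound.* Adding noise shows that $\mathcal R(t)$ is nonincreasing. The inclusion $c\mathcal F_N(m)\subseteq\mathcal F_N(m)$ for $0<c\le1$ shows that $t\mathcal R(t)$ is nondecreasing. Thus $\log\Psi$ rises at rate at most $\alpha$ and falls at rate at most $1-\alpha$. Over a period $2h$, its oscillation is at most $2h\alpha(1-\alpha)$.

For the two limits we use the classical product formula
$$1-\psi(w)=\sqrt\gamma\,e^{-h}(w+2+w^{-1})\prod_{k\ge1}\left[\frac{(1+e^{-4kh}w)(1+e^{-4kh}/w)}{(1+e^{(2-4k)h}w)(1+e^{(2-4k)h}/w)}\right]^2.\tag{D.4}$$
To verify it, note that on $e^{-h}\le|w|\le e^h$ each side has only a double zero at $-1$. Each side has modulus $\sqrt\gamma$ on both boundary circles, the right side by telescoping. Their ratio is therefore a unimodular constant, and it is positive at $w=1$. In both cases of the theorem $h\to\infty$, and setting $w=1$ gives $e^h\sim4\sqrt\gamma/(1-\ell)$. Below, $t=e^{2hx}$ with $x\in(0,1)$ fixed.

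*Part (i).* By (D.4), $\psi(w)\to1-\frac{1-\ell}4(w+2+w^{-1})$ locally uniformly. Hence
$$e^{-q}\to r,\qquad e^q\psi'(e^q)\to-\sqrt\ell .$$
The limit $\lambda_\infty$ of $\lambda$ satisfies $\langle1/\lambda_\infty\rangle_\theta=1/\sqrt\ell$. Since $e^{2h}\asymp\gamma$ and $t\to\infty$, (D.1) gives $\limsup\mathcal R(t)\le4B_0^2r^2$.

For the reverse bound, take $0<b<b'<B_0\sqrt\ell$. Let $F$ have zero diagonal and $F_{12}=b/w$. Let $m$ be a fixed Fejér mean of high order of
$$\operatorname{diag}\big(\sqrt\ell/\lambda_\infty,\ b'^2\lambda_\infty/\sqrt\ell\big).$$
For large $\gamma$, this is an envelope and $\pm F\in\mathcal F_2(m)$. On $\Gamma$ we have $A_m\succeq cI/\gamma$, $|z|\asymp\sqrt\gamma$ and, by (D.4), $|w\psi'(w)|\asymp\sqrt\gamma$. Thus $t\|F\|_m^2=O(te^{-2h})\to0$.

The Bayes risk of the uniform prior on $\pm F$ therefore tends to $\lim\tau(F)^2=4b^2r^2/\ell$. Letting $b\uparrow B_0\sqrt\ell$ proves $\mathcal R(t)\to4B_0^2r^2$. Since $t^\alpha=e^{2qx}\to r^{-2x}$, this gives the limit of $\Psi(2hx)$. The limits of the maximum and minimum follow from the general bound, because $e^{2h\alpha(1-\alpha)}\to r^{-2}$.

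*Part (ii).* Use the variable $y=we^{-h}$. By (D.4), $\psi\to1-\sqrt\gamma\,y$ locally uniformly for $y\ne0$, so $e^{2(h-q)}\to\gamma$. Uniformly over envelopes,
$$A_m(z)=\langle m\rangle_\theta/\gamma+\bar\sigma^2|z|^{-2}E_{22}+o(1).$$
The mean $\langle m\rangle_\theta$ is positive definite, with first diagonal entry one and second diagonal entry less than $B_0^2$. Conversely, every such matrix is a constant envelope when $\kappa$ is close enough to one.

Consider polynomials $F$ in $y$, without negative powers. On them, the norms $\|\cdot\|_m$ are uniformly equivalent to the Hardy norm of the unit disk. Up to a uniform factor $1+o(1)$, they equal limiting norms that depend only on $\langle m\rangle_\theta$. The functional $\tau$ converges in dual norm to twice the value of $F_{12}$ at $y=\gamma^{-1/2}$. Hence the supremum of $\tau(F)^2/\|F\|_m^2$, over envelopes and these polynomials, converges to some $V_*\in(0,\infty)$.

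We claim that $t\mathcal R(t)\to V_*$. For the lower bound, fix a constant envelope and a polynomial $F$ in $y$. The multiples $sF$ are admissible for $s$ in a fixed interval around zero. The minimax risk of a normal mean in a fixed interval is asymptotic to the variance as the variance tends to zero. This gives $\liminf t\mathcal R(t)\ge V_*$.

For the upper bound, every $F\in\mathcal F_N(m)$ has $\|F_j\|\le1+B_0^2$. Its part $F^-=\sum_{j\ge1}F_jw^{-j}$ thus satisfies $\|F^-\|_m+|\tau(F^-)|=O(e^{-h})$. Take the inner product of the observation with the Riesz representer of $\tau$ on the polynomials in $\mathcal L_N$. This rule has variance at most $(V_*+o(1))/t$ and bias $O(e^{-h})=o(t^{-1/2})$. The claim follows.

Therefore $\Psi(2hx)=e^{-2x(h-q)}t\mathcal R(t)\to V_*\gamma^{-x}$ for $0<x<1$. Since $e^{2h\alpha(1-\alpha)}\to\gamma$, the general bound gives $\max\Psi/\min\Psi\to\gamma$. ∎
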